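\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,booktabs}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assum}[definition]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Qrob}{\mathbb{Q}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\rnd}{round}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\Dec}{Dec}
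\DeclareMathOperator{\vol}{vol}

\title{The Memory Cost of Parameter-Agnostic Optimization\\ under Relaxed Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normalized SGD with momentum converges on $(L_0,L_1)$-smooth problems without tuning, but it pays a factor exponential in $L_1$. We show that the memory of the optimizer decides whether such a factor can be avoided. We consider all randomized stochastic gradient methods that update the weights in place from a state of $b$ bits per weight. Four bits per weight give the optimal complexity if the method is tuned, and a polynomial complexity without tuning if $L_1=0$. In contrast, \emph{every} parameter-agnostic method with bounded $b$ needs $2^{\Omega(K)}$ queries when $L_0$, $L_1$ and the initial gap equal $K$, already for constant accuracy and Gaussian noise of unit variance. Any polynomial complexity, even one that depends polynomially on the dimension, requires $b=\Omega(\log t)$ at iteration $t$. This is the size of a checkpoint of the weights, and the threshold is sharp: $b=\Oc(\log t)$ suffices to match the tuned complexity up to logarithmic factors. The proof constructs a random landscape that a method with less memory must descend and cannot climb again, even if it stores information in the iterate itself.
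\end{abstract}

\section{Introduction}

We study the problem
\begin{equation*}
\min_{x\in\R^d}F(x),
\end{equation*}
where $F$ is non-convex and is accessed through unbiased stochastic gradients. The goal is a point with $\norm{\nabla F(x)}\le\eps$. Following \citet{Zhang20}, we let the curvature grow with the gradient:
\begin{equation}\label{eq:smooth}
\norm{\nabla^2F(x)}\le L_0+L_1\norm{\nabla F(x)}.
\end{equation}
When the problem parameters are known, the optimal complexity is known as well, and it is linear in $L_1$ \citep{Liang26}.

\citet{Hubler24} initiated the study of \emph{parameter-agnostic} methods under \eqref{eq:smooth}. These are methods that are fixed before the parameters are. They proved that untuned normalized SGD with momentum has complexity $\widetilde\Oc(\eps^{-4})$, with a factor exponential in $L_1$, and that a family of normalized momentum methods cannot avoid such a factor. They asked whether another stochastic method avoids it, and what lower bounds hold for all parameter-agnostic first-order methods.

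Their hard function has a steep cliff next to the starting point. An untuned step crosses the cliff, and the method then spends an exponential time descending the far side. There is a simple remedy: keep a checkpoint of the starting point, and restart from it with other stepsizes. Grid search does this, and several practical tuning-free optimizers also store the initial weights \citep{Ivgi23,Mishchenko24}. For large models, however, a further copy of the weights is expensive, and much work goes into shrinking the optimizer state \citep{Shazeer18,Dettmers22}. A tuned method has no need for this copy. This leads to our question.

\begin{quote}
\emph{Is the exponential factor a defect of particular update rules, or must every untuned method pay it unless it has enough memory for a checkpoint?}
\end{quote}

\subsection{Our Contributions}

We determine, up to a constant factor, the memory that a polynomial parameter-agnostic method needs. Table~\ref{tab} gives an overview.

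\begin{enumerate}[label=\alph*)]
\item Our main result is a lower bound for arbitrary randomized update rules in terms of their memory (Theorem~\ref{thm:main}). With a bounded number of bits per weight, the complexity is exponential (Corollary~\ref{cor:exp}). A polynomial complexity requires $\Omega(\log t)$ bits per weight at iteration $t$ (Corollary~\ref{cor:threshold}). We make no span or cone assumption, fix no stepsize schedule, and do not limit computation.

\item We give upper bounds that locate the source of the hardness. Four bits per weight suffice for a polynomial complexity if the method is tuned or if $L_1=0$ (Theorem~\ref{thm:four}). With $\Oc(\log t)$ bits per weight, a parameter-agnostic method matches the tuned complexity up to logarithmic factors (Theorem~\ref{thm:restart}). These two results combine known techniques. They show that the exponential cost arises only when unknown parameters, relaxed smoothness and small memory occur together.
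\end{enumerate}

\begin{table}[t]
\centering
\begin{tabular}{lllll}
\toprule
Parameters & Smoothness & Bits per weight & Queries & Result\\
\midrule
known & $(L_0,L_1)$ & $4$ & $\Oc(Q)$ & Theorem~\ref{thm:four}\\
unknown & $L_1=0$ & $4$ & $K^{\Oc(1)}$ & Theorem~\ref{thm:four}\\
unknown & $(L_0,L_1)$ & any constant $\ge4$ & $\exp(K^{\Theta(1)})$ & Theorem~\ref{thm:four}, Corollary~\ref{cor:exp}\\
unknown & $(L_0,L_1)$ & $o(\log t)$ & not polynomial in $K,d$ & Corollary~\ref{cor:threshold}\\
unknown & $(L_0,L_1)$ & $\Oc(\log t)$ & $\Oc(Q\log^4K)$ & Theorem~\ref{thm:restart}\\
\bottomrule
\end{tabular}
\caption{Complexity on problems of size $K$. The optimal tuned complexity $Q$ is defined in \eqref{eq:Q}.}
\label{tab}
\end{table}

\subsection{Related Work}

\paragraph{Parameter-Agnostic Algorithms.}
Under classical smoothness, untuned SGD suffers an exponential factor that normalized and adaptive methods avoid \citep{Yang23}. A search over stepsizes recovers the tuned rate up to logarithms \citep{Attia24,Khaled24,Zhao26}. Theorem~\ref{thm:restart} adapts that approach, with a restart schedule in the spirit of \citet{Luby93}. In stochastic convex optimization, adaptivity has a price for statistical reasons \citep{Carmon24}, whatever the memory.

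\paragraph{$(L_0,L_1)$-Smoothness.}
\citet{Koloskova23} analyze tuned clipped SGD, and \citet{Liang26} establish the optimal tuned complexity. The guarantees for AdaGrad-Norm require knowledge of $L_1$ \citep{Faw23,Wang23}, and \citet{Crawshaw25} prove polynomial lower bounds for several adaptive stepsize rules. The closest result to ours is the exponential lower bound of \citet{Hubler24}. It concerns normalized steps of prescribed length along conic combinations of past gradients. We borrow their exponential cliff.

\paragraph{Lower Bound Theory.}
Our model is an in-place version of the encoder--decoder model of \citet{Woodworth19}. Memory--query tradeoffs are known for convex optimization and feasibility problems \citep{Marsden22,Blanchard23,Chen23,Blanchard24,Menart26}, and for learning \citep{Raz16}. They concern superlinear memory and hold with known parameters. Ours concerns a single copy of the weights and disappears under tuning. We use three further ideas from the literature. \citet{Chewi23} hide short ascents from a gradient oracle to make a function look linear. \citet{Carmon20} and \citet{Arjevani23} use random chains that must be discovered one link at a time. \citet{Maclaurin15} observe that reversing an optimizer requires storing the bits it discards.

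\section{Preliminaries}

\paragraph{Notation.}
Norms are Euclidean or operator norms, and $\log$ has base $2$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences. We write $\clip_\tau$ for the projection onto the ball of radius $\tau$ around the origin.

\paragraph{Problem Setup.}
An \emph{instance with parameters} $\theta=(\Delta,L_0,L_1,\sigma)$ consists of a function $F\colon\R^d\to\R$, a starting point $x_1$ and an oracle that satisfy the following assumptions.

\begin{assum}[Initial Gap]
$F(x_1)-\inf F\le\Delta$.
\end{assum}

\begin{assum}[Bounded Variance]
The answer $g_t$ to the query $x_t$ is drawn with fresh randomness, has mean $\nabla F(x_t)$, and satisfies $\E[\norm{g_t-\nabla F(x_t)}^2\mid x_t]\le\sigma^2$.
\end{assum}

\begin{assum}[$(L_0,L_1)$-Smoothness]
$F$ is twice continuously differentiable and satisfies \eqref{eq:smooth}.
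\end{assum}

The \emph{size} of $(\eps,\theta)$ is the least $K\ge2$ with $\eps,\Delta\in[1/K,K]$ and $L_0,L_1,\sigma\le K$. We abbreviate
\begin{equation}\label{eq:Q}
L\coloneqq L_0+\eps L_1+\frac{\eps^2}{\Delta},\qquad
\nu\coloneqq1+\frac{\sigma^2}{\eps^2},\qquad
Q\coloneqq\frac{L\Delta\nu}{\eps^2}=\Big(1+\frac{L_0\Delta}{\eps^2}+\frac{L_1\Delta}{\eps}\Big)\Big(1+\frac{\sigma^2}{\eps^2}\Big).
\end{equation}
For $L_0>0$ and $\eps\le c(\sqrt{L_0\Delta}+L_1\Delta)$, the optimal complexity of tuned methods with unlimited memory is of order $Q$ \citep{Liang26}. We use this fact only as a benchmark.

\begin{definition}[Methods with Bounded Memory]\label{def:method}
Let $b(\cdot)\ge1$ be nondecreasing. A \emph{method with $b(t)$ bits per weight} in dimension $d$ consists of a random seed $\omega$, state sets $\Sc_t$ with $|\Sc_0|=1$ and $|\Sc_t|\le2^{b(t)d}$, and measurable maps $\Enc_t,\Dec_t$. Its iterates are given by
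\begin{equation}\label{eq:method}
(s_t,\eta_t)=\Enc_t(s_{t-1},g_t,\omega)\in\Sc_t\times\R,\qquad x_{t+1}=x_t+\eta_t\Dec_t(s_t,\omega).
\end{equation}
A method is \emph{parameter-agnostic} if it depends on $d$ but not on $\theta$ or $\eps$.
\end{definition}

The state holds all optimizer buffers and the direction of the current step. The weights, the real stepsize $\eta_t$, the iteration counter, the randomness and all computation are free. Any rule that applies exact arithmetic to gradients and buffers stored in fixed-width formats has bounded $b$. Proposition~\ref{prop:exact} treats the case in which the direction is free as well.

The method receives gradients and emits steps, but it does not read the weights. Some such restriction is needed, since the low-order digits of a readable real iterate would be an unlimited memory. In particular, a method that wants to reset to $x_1$ has to pay for the information this takes.

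As in \citet{Hubler24}, we count queries until the first $\eps$-stationary one.

\begin{definition}[Complexity]
Let $h_A(\eps,\theta,d)$ be the least $T$ such that the method $A$ satisfies
\[
\Prob\Big(\min_{t\le T}\norm{\nabla F(x_t)}\le\eps\Big)\ge\frac23
\]
on every $d$-dimensional instance with parameters $\theta$. Let $h_A(\eps,\theta)\coloneqq\sup_dh_A(\eps,\theta,d)$.
\end{definition}

\section{Parameter-Agnostic Upper Bounds}\label{sec:upper}

Our methods are clipped SGD with unbiased rounding, the latter as in \citet{Alistarh17}. For $\rho>0$, let $\rnd_\rho(v)$ round each coordinate of $v$ at random to a neighbouring multiple of $\rho/\sqrt d$, preserving its mean. Then $\norm{\rnd_\rho(v)-v}\le\rho$. The proofs for this section are in Appendix~\ref{app:upper}.

\subsection{Constant Memory}

Consider the iteration
\begin{equation}\label{eq:four}
x_{t+1}=x_t-\gamma_t\min\{\norm{g_t},\tau_t\}\,\rnd_1\big(g_t/\norm{g_t}\big),
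\end{equation}
with no move if $g_t=0$.

\begin{theorem}\label{thm:four}
The method \eqref{eq:four} uses $4$ bits per weight.
\begin{enumerate}[label=\alph*)]
\item The tuned choice $\tau_t=2\eps\nu$, $\gamma_t=1/(48L\nu)$ gives $h_A(\eps,\theta)\le CQ$.
\item The parameter-agnostic choice $\tau_t=t^{1/4}$, $\gamma_t=t^{-1/2}$ gives $h_A(\eps,\theta)\le K^C\exp(L_1K^C)$, where $K$ is the size of $(\eps,\theta)$. This is polynomial when $L_1=0$.
\end{enumerate}
\end{theorem}

\subsection{Logarithmic Memory}

Algorithm~\ref{alg} tries all dyadic stepsizes and clipping levels. It records its displacement exactly on a grid, and uses this record to return to $x_1$ after each trial.

\begin{algorithm2e}[t]
\caption{Clipped SGD with a Checkpoint}\label{alg}
\DontPrintSemicolon
\For{$r=1,2,\dots$}{
 \ForEach{$(i,j)\in\Z^2$ with $n\coloneqq\big\lfloor2^r(1+|i|)^{-2}(1+|j|)^{-2}\big\rfloor\ge1$}{
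  $\tau\gets2^i$, \ $\gamma\gets2^j$, \ $Z\gets0$\;
  \For{$k=1,\dots,n$}{
   Query a stochastic gradient $g$ at the current point $x$\;
   $Z'\gets Z+\rnd_{\tau/n}(\clip_\tau g)$ if $k<n$, and $Z'\gets0$ if $k=n$\;
   $x\gets x-\gamma(Z'-Z)$, \ $Z\gets Z'$\;
  }
 }
}
\end{algorithm2e}

\begin{theorem}\label{thm:restart}
Algorithm~\ref{alg} is parameter-agnostic, uses $4\log t+11$ bits per weight, and satisfies $h_A(\eps,\theta)\le CQ\log^4K$, where $K$ is the size of $(\eps,\theta)$.
\end{theorem}

Hence no exponential lower bound on $h_A$ holds for all parameter-agnostic methods. We show next that the memory of Algorithm~\ref{alg} is essential.

\section{Parameter-Agnostic Lower Bounds}\label{sec:lower}

\subsection{Lower Bound for All Methods with Bounded Memory}

The main theorem exhibits two classes of instances. A method that is fast on the easier class must be slow on the harder one.

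\begin{theorem}[Main Result]\label{thm:main}
There is a universal constant $C_0\ge1$ with the following property. Let $b\ge1$ and $\Delta>0$, let $2\le T_0\le T$ be integers, and let $d\ge C_0\log T$. Put
\[
K_0\coloneqq\frac{2^{C_0b}\log^2T_0}{\Delta},\qquad K_1\coloneqq\frac{2^{C_0b}\,T_0^2\log T}{\Delta}.
\]
Then every method $A$ in dimension $d$ with at most $b$ bits per weight up to time $T$ satisfies
\[
h_A\big(\tfrac15,(\Delta,K_0,K_0,1),d\big)>T_0\qquad\text{or}\qquad h_A\big(\tfrac15,(\Delta,K_1,K_1,1),d\big)>T.
\]
The hard instances have additive noise with law $\mathcal N(0,\mathrm{Id}/d)$.
\end{theorem}

Both $K_1$ and the required dimension grow only logarithmically in $T$. The method may know $\Delta$, $\eps$, $d$ and the law of the noise. It only has to be the same for the two levels of smoothness. The following consequences are proved in Appendix~\ref{app:cor}.

\begin{corollary}[Exponential Complexity]\label{cor:exp}
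Let $b\ge1$ be a constant and let $A$ be parameter-agnostic. Suppose that, for every $t$, it uses at most $b$ bits per weight up to time $t$ in all sufficiently large dimensions. Then there is $c_A>0$ such that, for all large $K$,
\[
h_A\big(\tfrac15,(K,K,K,1)\big)\ge2^{c_AK}\qquad\text{and}\qquad h_A\big(\tfrac15,(1,K,K,1)\big)\ge2^{c_A\sqrt K}.
\]
\end{corollary}

The tuned four-bit method solves these two classes with $\Oc(K^2)$ and $\Oc(K)$ queries. The hypothesis allows any fixed number of fixed-precision buffers, together with $o(d)$ numbers whose precision grows arbitrarily with $t$.

\citet{Hubler24} call $g$ a parameter-agnostic lower bound for a class of methods if no member has complexity $o(g)$ as $\eps\to0$ and all parameters tend to infinity. Since $h_A$ is monotone in $\eps$ and $\theta$, Corollary~\ref{cor:exp} shows that $\exp(L_1^{1-\alpha})$, times any polynomial in $\theta$ and $1/\eps$, is such a bound for every $\alpha\in(0,1)$. Thus the exponential factor they found for normalized momentum is paid, in the stochastic setting, by all methods with boundedly many bits per weight. Their theorem is not a special case of ours, because it allows exact gradients and exact buffers.

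\begin{corollary}[Memory Threshold]\label{cor:threshold}
Let $A$ be parameter-agnostic with $b(t)$ bits per weight. If, for some $p\ge1$,
\[
h_A\big(\tfrac15,(1,K,K,1),d\big)\le(Kd)^p\qquad\text{for all }K,d\ge2,
\]
then $b(t)\ge c\,p^{-2}\log t$ for all large $t$.
\end{corollary}

Together with Theorem~\ref{thm:restart}, this shows that $\Theta(d\log t)$ bits are necessary and sufficient for a polynomial parameter-agnostic complexity.

Under the affine variance assumption, which is also common for this function class \citep{Faw23,Wang23}, the direction of the step need not be counted as memory.

\begin{proposition}[Exact Steps]\label{prop:exact}
Allow $x_{t+1}-x_t$ to be any measurable function of $(s_{t-1},g_t,\omega)$. Then Theorem~\ref{thm:main} and both corollaries remain true if the variance bound $1$ is replaced by $3+\norm{\nabla F(x_t)}^2$ and the noise is no longer required to be Gaussian.
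\end{proposition}

\subsection{A One-Way Landscape}\label{sec:landscape}

\paragraph{Proof Sketch.}
We cut a deep canyon into a featureless slope. In the easier instance, the only stationary points that can be found in time $T_0$ lie at the far end of the canyon, so a fast method has to go there. In the harder instance, the canyon has no end, and the accessible stationary points lie in a thin shell around $x_1$. The method overlooks the shell during its first $T_0$ queries, so it has to come back.

The difficulty is to rule out the return. A method with a small state need not forget where it came from. The gradient on a canyon wall reveals the position of the iterate, so the method can write data into that position and read it later. We therefore build the canyon from a chain of funnels. The tip of each funnel enters the flat back wall of the next at a random place. Forwards, the walls lead the way. Backwards, the method has to find an unmarked hole of radius $\Oc(1)$ in a disc of radius $R$. Leaping over a funnel takes order $d\log R$ bits at once, which is more than the state holds. Retracing $N$ funnels takes order $Nd\log R$ bits in total, which is more than can be written into the position through $T_0$ noisy queries.

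\paragraph{Cliffs.}
Relaxed smoothness permits a rise of height $H$ over unit width at a cost of only $\log H$.

\begin{lemma}\label{lem:cliff}
For every $H\ge2$ there is a nondecreasing $C^2$ function $\Psi_H$ that equals $0$ on $(-\infty,1/3]$ and $H$ on $[2/3,\infty)$, and satisfies $\Psi_H'\le9H$ and $|\Psi_H''|\le C\log H\,(1+\Psi_H')$.
\end{lemma}

\paragraph{Chambers.}
Fix $R\ge2^{12}$, $H\ge2$ and an integer $N\ge1$. Write $x=(z,y)\in\R^{d-1}\times\R$, and let $e_d$ be the unit vector in the $y$-direction. Put $y_j\coloneqq jR^2$ and $Y\coloneqq y_{N+1}+1$.

Let $u_0,v_0,\dots,u_N,v_N$ be independent and uniform in the unit ball of $\R^{d-1}$. Write $\Theta_j\coloneqq(u_j,v_j)$ and $\Theta\coloneqq(\Theta_0,\dots,\Theta_N)$. The tips of the funnels are defined from the far end by
\begin{equation}\label{eq:tips}
p_N\coloneqq0,\qquad p_j\coloneqq p_{j+1}+R^2v_{j+1}+Ru_j\quad(0\le j<N).
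\end{equation}
For $0\le j\le N$, let $\ell_j(y)\coloneqq y_{j+1}+1-y$ and
\[
q_j(x)\coloneqq\norm{z-p_j-\ell_j(y)v_j}-1-\frac{2\ell_j(y)}{R},\qquad
U_j\coloneqq\{x: y_j\le y\le y_{j+1}+1,\ q_j(x)\le1\}.
\]
Thus $U_j$ is a slanted cone whose radius shrinks from about $2R$ to $2$. It is determined by $\Theta_j,\dots,\Theta_N$. The last chamber is a half-infinite cylinder:
\[
q_{N+1}(x)\coloneqq\norm z-5,\qquad U_{N+1}\coloneqq\{x:y\ge y_{N+1},\ q_{N+1}(x)\le1\}.
\]
We call $U_0\cup\dots\cup U_{N+1}$ the \emph{canyon}. Let $x^\circ\coloneqq(p_0+\ell_0(10)v_0,\,10)$, a point on the axis of $U_0$.

\paragraph{The Landscape.}
Fix a $C^2$ function $\phi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\phi'>0$ on $(0,1)$. The smoothed indicators of the chambers are
\begin{align*}
I_j(x)&\coloneqq\big(\phi(y-y_j)-\phi(y-y_{j+1})\big)\big(1-\phi(q_j(x))\big)\qquad(0\le j\le N),\\
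I_{N+1}(x)&\coloneqq\phi(y-y_{N+1})\big(1-\phi(q_{N+1}(x))\big).
\end{align*}
Each $I_j$ vanishes outside the closed set $U_j$. Define
\[
W\coloneqq\Psi_H\Big(1-\sum_{j=0}^{N+1}I_j\Big),\qquad
W^-\coloneqq\Psi_H\Big(1-\sum_{j=0}^{N}I_j\Big),\qquad
G(x)\coloneqq-y+W(x).
\]
The function $W^-$ describes the canyon with its far end closed.

\begin{lemma}[Geometry]\label{lem:geom}
The following hold for every $\Theta$, with constants independent of $d$, $N$ and $R$.
\begin{enumerate}[label=\roman*)]
\item Each $V\in\{W,W^-\}$ is $C^2$ and satisfies $\norm{\nabla^2V}\le C\log H\,(1+\norm{\nabla V})$. Both $\norm{\nabla G}$ and $\norm{\nabla^2G}$ are at most $M\coloneqq CH^2$, where $M\ge1$.
\item $\norm{\nabla G}\ge1/4$ everywhere.
\item Outside the canyon, $\nabla G=-e_d$. Outside $U_{N+1}$, we have $W^-=W$. On $\{y\ge Y\}$, we have $W^-=H$, and $W$ does not depend on $y$. The ball of radius $3$ around $x^\circ$ lies in $U_0$, and $W=W^-=0$ on it.
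\end{enumerate}
\end{lemma}

Given $b$ and $T_0$, we choose
\begin{equation}\label{eq:params}
H\coloneqq100T_0,\qquad R\coloneqq2^{2b+10},\qquad\delta\coloneqq\frac1{M\sqrt{T_0}},\qquad N\coloneqq6+\lceil\log(1/\delta)\rceil.
\end{equation}
Then $N\le C\log T_0$ and $Y\le2^{Cb}\log T_0$. The starting point is $x_1\coloneqq x^\circ+\zeta$, where $\zeta$ is uniform in the ball of radius $\delta$ in $\R^d$. The oracle adds noise $\xi_t\sim\mathcal N(0,\mathrm{Id}/d)$ to the gradient. The variables $\Theta,\zeta,\omega,\xi_1,\xi_2,\dots$ are independent.

\begin{lemma}[One-Way Lemma]\label{lem:oneway}
Let $T\ge T_0$ and $d\ge C\log T$. Run any method with at most $b$ bits per weight up to time $T$ on $G$. With probability at least $49/50$, there are no times $t\le T_0$ and $t<t'\le T$ with $x_t\in U_{N+1}$ and $x_{t'}\in U_0$.
\end{lemma}

Lemmas~\ref{lem:cliff} and~\ref{lem:geom} are proved in Appendix~\ref{app:basic}, and Lemma~\ref{lem:oneway} in Appendix~\ref{app:oneway}.

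\subsection{Proof of the Main Result}

The function $G$ has no stationary points and is unbounded below. We modify it in two ways, both hard to detect, to obtain valid instances.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: Scaling.}
Let $\lambda\coloneqq Y/\Delta$. Suppose that $F$ is $(\Lambda,\Lambda)$-smooth and has gap at most $Y$ at $x_1$. Then $F(\lambda\,\cdot)/\lambda$ is $(\lambda\Lambda,\lambda\Lambda)$-smooth, has gap at most $\Delta$ at $x_1/\lambda$, and has the same gradients at corresponding points. Running $A$ on it amounts to running $A'$ on $F$, where $A'$ takes $\lambda$ times the steps of $A$ and has the same memory.

We construct random functions $F^0$ and $F^1$ with gap at most $Y$. They are $(\Lambda,\Lambda)$-smooth with $\Lambda=C\log T_0$ and $\Lambda=CT_0\log T$, respectively. As $Y\le2^{Cb}\log T_0$, their rescalings lie in the two classes of the theorem when $C_0$ is large. By averaging, it suffices to show that $A'$ cannot succeed with probability $2/3$ both on $F^0$ within $T_0$ queries and on $F^1$ within $T$ queries.

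\emph{Step 2: The two instances.}
For integers $P\ge2$ and $0\le k<P$, define a sequence of ridges by
\[
B_{P,k}(y)\coloneqq\sum_{i\ge0}\Psi_P(y-Y-k-iP).
\]
At least $(y-Y-P)/P$ of the summands equal $P$. Hence
\begin{equation}\label{eq:ridges}
-y+B_{P,k}(y)\ge-Y-P\qquad\text{for all }y.
\end{equation}
Moreover, $B_{P,k}'(y)\ne0$ only if $y>Y$ and $\lfloor y-Y\rfloor\equiv k\pmod P$.

Put $P\coloneqq100T$. Let $k_0,k_2$ be uniform in $\{0,\dots,H-1\}$ and let $k_1$ be uniform in $\{0,\dots,P-1\}$, independently of everything else. Define
\begin{align*}
F^0(x)&\coloneqq-y+W^-(x)+B_{H,k_0}(y),\\
F^1(x)&\coloneqq-y+W(x)+B_{P,k_1}(y)+S(x),\qquad S(x)\coloneqq\frac1H\Psi_{PH}\big(H(\norm{x-x_1}-1)-k_2\big).
\end{align*}
The shell $S$ equals $0$ within distance $1$ of $x_1$, and equals $P$ beyond distance $2$. Its gradient is nonzero only if $\lfloor H(\norm{x-x_1}-1)\rfloor=k_2$. All such points lie within distance $3$ of $x^\circ$.

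\emph{Step 3: Gap and smoothness.}
Both functions are negative at $x_1$. Clearly $F^0\ge-Y$ on $\{y\le Y\}$. On $\{y\ge Y\}$ the same bound follows from $W^-=H$ and \eqref{eq:ridges}. Within distance $2$ of $x_1$ we have $F^1\ge-13\ge-Y$. Elsewhere $S=P$, and \eqref{eq:ridges} gives $F^1\ge-Y$. So both gaps are at most $Y$.

Every summand $V$ other than $-y$ satisfies $\norm{\nabla^2V}\le\Lambda(1+\norm{\nabla V})$, with $\Lambda$ as in Step~1. For $W$ and $W^-$ this is Lemma~\ref{lem:geom}, and for the ridges it is Lemma~\ref{lem:cliff}. For the shell, it follows from $\norm{\nabla S}=\Psi_{PH}'$ and $\norm{\nabla^2S}\le H|\Psi_{PH}''|+\Psi_{PH}'$. By Lemma~\ref{lem:geom}\,iii), the gradients of these summands of $F^i$ are pairwise orthogonal at every point. Each therefore has norm at most $\norm{\nabla F^i+e_d}\le1+\norm{\nabla F^i}$. This gives $\norm{\nabla^2F^i}\le6\Lambda(1+\norm{\nabla F^i})$, as required.

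\emph{Step 4: A fast method goes to the far end.}
Let $(x_t)$ be the run of $A'$ on $G$. Couple it with the runs on $F^0$ and $F^1$ by using the same $\Theta$, $\zeta$, $\omega$ and noise. The run on $G$ is independent of $k_0,k_1,k_2$. By a union bound, each of the following events has probability at most $1/100$:
\begin{enumerate}[label=(\alph*),nosep]
\item $B_{H,k_0}'$ is nonzero at one of $x_1,\dots,x_{T_0}$;
\item $B_{P,k_1}'$ is nonzero at one of $x_1,\dots,x_T$;
\item $\nabla S$ is nonzero at one of $x_1,\dots,x_{T_0}$.
\end{enumerate}
Let $\mathcal E$ be the event that $x_t\in U_{N+1}$ for some $t\le T_0$. If neither $\mathcal E$ nor (a) occurs, then $\nabla F^0(x_t)=\nabla G(x_t)$ for all $t\le T_0$. The two runs then agree, and all these gradients have norm at least $1/4>1/5$. Hence success on $F^0$ with probability $2/3$ implies $\Prob(\mathcal E)\ge2/3-1/100$.

\emph{Step 5: It does not come back.}
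Suppose that $\mathcal E$ and the conclusion of Lemma~\ref{lem:oneway} hold, and that neither (b) nor (c) occurs. Then $x_t\notin U_0$ for $T_0<t\le T$, so the run misses the shell up to time $T$. Thus $\nabla F^1(x_t)=\nabla G(x_t)$ for all $t\le T$, and $A'$ fails on $F^1$. This happens with probability at least
\[
\frac23-\frac1{100}-\frac1{50}-\frac2{100}>\frac13.\qedhere
\]
\end{proof}

\section{Conclusion}

Under relaxed smoothness, a stochastic gradient method that updates its weights in place needs either knowledge of the smoothness or $\Theta(d\log t)$ bits of memory to have polynomial complexity. With boundedly many bits per weight, every untuned method is exponentially slow. No such obstruction exists under classical smoothness.

Several questions remain. Our proof uses noise to limit what can be stored in the iterate, and we do not know whether the result holds for exact gradients. It does not cover oracles that also return function values, since these reveal the shell. Finally, our instances let $L_0$ grow with $L_1$, and the exponents in Theorem~\ref{thm:four}\,b) and Corollary~\ref{cor:exp} agree only up to a polynomial.

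\appendix

\section{Basic Properties of the Landscape}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:cliff}]
Fix a $C^1$ function $\vartheta\colon\R\to[0,1]$ that vanishes outside $[1/3,2/3]$ and equals $1$ on $[4/9,5/9]$. Let $\Psi_H(s)\coloneqq\int_{-\infty}^s(e^{m\vartheta}-1)$, where $m>0$ is chosen, by continuity, to make the total integral equal to $H$. Then $(e^m-1)/9\le H$. Hence $\Psi_H'\le9H$ and $m\le C\log H$. Finally, $\Psi_H''=m\vartheta'(1+\Psi_H')$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:geom}]
On the range of $y$ that belongs to $U_j$, we have $q_j<0$ whenever the norm in the definition of $q_j$ is less than $1$. Where that norm is at least $1$, the function $q_j$ is smooth and satisfies
\[
\nabla q_j=(n,\kappa)\ \text{ with }\ \norm n=1,\ |\kappa|\le2,\qquad\norm{\nabla^2q_j}\le C.
\]
So each $I_j$ is $C^2$, with first and second derivatives bounded by $C$. At such points, for $\alpha\ge0$ and $\beta\in\R$, we also have
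\begin{equation}\label{eq:transversal}
\norm{\alpha\nabla q_j-\beta e_d}\ge\max\{\alpha,\,|\beta|-2\alpha\}\ge\frac{\alpha+|\beta|}4.
\end{equation}

Let $I$ be the sum of indicators that defines $W$ or $W^-$. Every point lies in at most two chambers, so $\norm{\nabla I},\norm{\nabla^2I}\le C$. We claim that wherever $I\in[1/3,2/3]$, there is an index $k$ with
\begin{equation}\label{eq:claim}
-\nabla I=\alpha\nabla q_k-\beta e_d,\qquad\alpha\ge0,\qquad\alpha+|\beta|\ge c,
\end{equation}
and that $\beta\ge0$ in the case of $W$. Where $q_k\le0$, we have $\alpha=0$ and the first term is read as zero.

If $y$ lies in none of the junctions $[y_j,y_j+1]$, $0\le j\le N+1$, then locally $I=0$ or $I=1-\phi(q_k)$, and the claim is immediate. Now let $y\in[y_j,y_j+1]$ and $a\coloneqq\phi(y-y_j)$.

For $j\ge1$, the inequality $q_{j-1}\le1$ implies $q_j<0$. Indeed, it gives $\norm{z-p_{j-1}}\le4$, which settles the case $j=N+1$. For $j\le N$ we have $\ell_j(y)\in[R^2,R^2+1]$, so \eqref{eq:tips} gives $\norm{z-p_j-\ell_j(y)v_j}\le R+5<2R$.

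Consequently, $I$ and its gradient are given by one of three formulas:
\begin{align*}
I&=(1-a)\big(1-\phi(q_N)\big)&&\text{for $W^-$ and $j=N+1$;}\\
I&=a\big(1-\phi(q_j)\big)&&\text{otherwise, if $j=0$ or $q_{j-1}\ge1$;}\\
1-I&=(1-a)\,\phi(q_{j-1})&&\text{otherwise.}
\end{align*}
Differentiating gives the form \eqref{eq:claim} with $\alpha\ge0$, and with $\beta\ge0$ in the last two cases. Each right-hand side is a product of two factors in $[0,1]$. If the product lies in $[1/3,2/3]$, then both factors are at least $1/3$, and one of them is at most $\sqrt{2/3}$. For that factor, the corresponding value of $\phi'$ is at least a universal constant. Hence $\alpha+|\beta|\ge c$, which proves the claim.

Let $V=\Psi_H(1-I)$. Its first two derivatives vanish unless $I\in[1/3,2/3]$. On that set, \eqref{eq:transversal} and \eqref{eq:claim} give $\norm{\nabla V}\ge c\Psi_H'$. The chain rule gives $\norm{\nabla V}\le C\Psi_H'$ and $\norm{\nabla^2V}\le C(|\Psi_H''|+\Psi_H')$. Now i) follows from Lemma~\ref{lem:cliff}.

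By the claim, $\nabla G=\alpha'\nabla q_k-(1+\beta')e_d$ with $\alpha',\beta'\ge0$. So \eqref{eq:transversal} gives ii).

The first three statements of iii) follow from the definitions. On the ball of radius $3$ around $x^\circ$, we have $7\le y\le13$ and $\norm{z-p_0-\ell_0(y)v_0}\le6$. Thus $q_0<0$ and $I_0=1$ there, which gives the last statement.
\end{proof}

\section{Technical Lemmas}\label{app:oneway}

This section proves Lemma~\ref{lem:oneway}. We use the parameters \eqref{eq:params}, and all runs are on $G$ unless stated otherwise. Since $N\le C\log T$ and $T\ge2$, the hypothesis $d\ge C\log T$, with a large enough constant, ensures
\begin{equation}\label{eq:d}
d\ge8,\qquad2^d\ge100T,\qquad8^d\ge10^5\,T^2(N+2)^2.
\end{equation}
We repeatedly use that a uniform point of the unit ball of $\R^{d-1}$ lies in a given ball of radius $\rho$ with probability at most $\rho^{d-1}$.

\subsection{The Method Cannot Skip a Chamber}

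A run \emph{leaps} if there are times $t<t'\le T$ and indices with $|i-j|\ge2$ such that $x_t\in U_i$, $x_{t'}\in U_j$, and $x_{t+1},\dots,x_{t'-1}$ all lie outside the canyon.

\begin{lemma}\label{lem:leap}
The run leaps with probability at most $1/100$.
\end{lemma}

\begin{proof}
Condition on $\omega$ and on all noise vectors. Outside the canyon, the answer at time $k$ is $-e_d+\xi_k$, whatever the position and whatever $\Theta$. So if $x_{t+1},\dots,x_{t'-1}$ lie outside the canyon, then $x_{t'}-x_{t+1}$ is a function of $(t,t',s_t)$ alone. By \eqref{eq:method}, $x_{t+1}-x_t$ is a multiple of $\Dec_t(s_t,\omega)$. The $z$-component of $x_{t'}-x_t$ therefore lies on one of at most $T^22^{bd}$ lines in $\R^{d-1}$, and this family of lines does not depend on $\Theta$.

Fix one such line and a pair $i,j$. The two directions are symmetric, so assume $j\ge i+2$. Put $p_{N+1}=v_{N+1}=0$. For every $k$, the $z$-projection of $U_k$ lies within distance $3R$ of $\{p_k+\ell v_k:\ell\in\R\}$. By \eqref{eq:tips}, $p_i-p_j$ equals $R^2v_{i+1}$ plus terms that do not involve $v_{i+1}$. Condition on all components of $\Theta$ except $v_{i+1}$. A leap between $U_i$ and $U_j$ along the fixed line then forces $v_{i+1}$ to lie within distance $\rho\coloneqq6/R$ of a fixed affine subspace of dimension at most $3$.

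The part of that subspace within distance $2$ of the origin has a $\rho$-net of size at most $(5/\rho)^3$. So this event has probability at most
\[
(5/\rho)^3(2\rho)^{d-1}=1000\,(12/R)^{d-4}\le1000\,(12/R)^{d/2}\le1000\cdot2^{-bd}\,8^{-d}.
\]
A union bound over the lines and the at most $(N+2)^2$ ordered pairs, together with \eqref{eq:d}, finishes the proof.
\end{proof}

\subsection{The Method Cannot Retrace Its Path}

A run \emph{retraces from time $t$} if the following holds for every $m\in\{1,\dots,N\}$: one of the points $x_t,\dots,x_T$ lies in $U_0\cup\dots\cup U_{m-1}$, and the first such point lies in $U_{m-1}$.

We first consider a state and a position that carry no information about the canyon.

\begin{lemma}\label{lem:blind}
Fix $t\le T$, $s\in\Sc_{t-1}$ and $x\in\R^d$. Start the method at time $t$ with $s_{t-1}=s$ and $x_t=x$. Then it retraces from time $t$ with probability at most $R^{-dN/2}$.
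\end{lemma}

\begin{proof}
Condition on $\omega$ and the noise. For $1\le m\le N$, let
\[
G_m\coloneqq-y+\Psi_H\Big(1-\sum_{j=m}^{N+1}I_j\Big).
\]
Let $\mathcal A_m$ be the event that the run on $G_m$, started from $(t,s,x)$, visits $U_{m-1}$ by time $T$. The gradients of $G$ and $G_m$ agree outside $U_0\cup\dots\cup U_{m-1}$. The two runs therefore agree up to and including their first point in this set. Hence retracing implies $\mathcal A_1\cap\dots\cap\mathcal A_N$.

Given $\Theta_m,\dots,\Theta_N$, the run on $G_m$ is a fixed list of at most $T$ points. Let $(z,y)$ be one of them, and put $\ell\coloneqq\ell_{m-1}(y)$. This point lies in $U_{m-1}$ only if $\ell\ge0$ and
\[
\norm{z-p_m-R^2v_m-Ru_{m-1}-\ell v_{m-1}}\le2+2\ell/R.
\]
If $\ell\le R$, then for each value of $v_{m-1}$ this confines $u_{m-1}$ to a ball of radius $4/R$. If $\ell>R$, then for each value of $u_{m-1}$ it confines $v_{m-1}$ to a ball of radius $4/R$. Using \eqref{eq:d} and $R\ge2^{12}$, we obtain
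\[
\Prob(\mathcal A_m\mid\Theta_m,\dots,\Theta_N)\le T(4/R)^{d-1}\le R^{-d/2}.
\]
The events $\mathcal A_{m+1},\dots,\mathcal A_N$ are determined by $\Theta_m,\dots,\Theta_N$, so these bounds multiply.
\end{proof}

In the actual run, the state and the position do depend on $\Theta$. The next lemma bounds the resulting advantage. The method cannot learn the small shift $\zeta$ well within $T_0$ queries, so it has little control over its position at scales below $\delta$.

\begin{lemma}\label{lem:informed}
For every $t\le T_0$, the probability that $x_t\in U_N$ and the run retraces from time $t$ is at most $2^{-d}$.
\end{lemma}

\begin{proof}
For every $\Theta$, the chamber $U_N$ lies in the fixed ball $\Bc$ of radius $3R^2$ around $(0,Y)$. Let $\mathcal R$ be the event that $x_t\in\Bc$ and the run retraces from time $t$.

Let $\Prob$ be the law of $(\Theta,\zeta,\omega,g_1,\dots,g_T)$. Define a second law $\Qrob$ by changing the answers before time $t$ to
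\[
g_k=\nabla G(x_k-\zeta)+\xi_k\qquad(k<t),
\]
while the later answers remain $\nabla G(x_k)+\xi_k$.

\emph{The bound under $\Qrob$.}
Under $\Qrob$, the points $x_k-\zeta$ for $k\le t$ form the run on $G$ started at $x^\circ$. Hence $\zeta$ is independent of $(\Theta,\omega,s_{t-1},x_t-\zeta)$. Given this tuple, $x_t$ is uniform in a ball of radius $\delta$, whose volume we denote by $\vol_\delta$.

Let $f(\Theta,\omega,s,x)$ be the probability, over $\xi_t,\dots,\xi_T$, that the run started from $(t,s,x)$ retraces. We bound the conditional density of $x_t$ by $1/\vol_\delta$ and sum over the possible states. Lemma~\ref{lem:blind} then gives
\[
\Qrob(\mathcal R)\le\sum_{s\in\Sc_{t-1}}\frac1{\vol_\delta}\int_{\Bc}\E f(\Theta,\omega,s,x)\,dx\le2^{bd}\Big(\frac{3R^2}{\delta}\Big)^dR^{-dN/2}.
\]

\emph{Change of measure.}
Condition on $\Theta,\zeta,\omega$ and $g_1,\dots,g_{k-1}$. For $k\ge t$, the answer $g_k$ has the same conditional law under $\Prob$ and $\Qrob$. For $k<t$, both conditional laws are Gaussian with covariance $\mathrm{Id}/d$. Their means differ by at most $M\delta$, by Lemma~\ref{lem:geom}\,i). The conditional second moment of their likelihood ratio under $\Qrob$ is thus at most $\exp(dM^2\delta^2)$. Iterating over $k$ gives
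\[
\E_{\Qrob}\big[(d\Prob/d\Qrob)^2\big]\le\exp(T_0dM^2\delta^2)=e^d.
\]
By \eqref{eq:params}, $R^{N/2}\ge R^32^{N-6}\ge R^3/\delta$. The Cauchy--Schwarz inequality now yields
\[
\Prob(\mathcal R)^2\le e^d\,\Qrob(\mathcal R)\le\Big(\frac{3e\,2^b}{R}\Big)^d\le4^{-d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:oneway}]
Suppose that the run does not leap, visits $U_{N+1}$ by time $T_0$, and afterwards visits $U_0$ by time $T$. Let $t<T_0$ be the last time it is in the canyon before its first visit to $U_{N+1}$. Such a time exists because $x_1\in U_0$. As there is no leap, $x_t$ lies in $U_N$ and in no other chamber.

Fix $m\in\{1,\dots,N\}$, and consider the first point after time $t$ that lies in $U_0\cup\dots\cup U_{m-1}$. The preceding visit to the canyon is in a chamber of index at least $m$. As there is no leap, the point lies in $U_{m-1}$. So the run retraces from time $t$.

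By Lemmas~\ref{lem:leap} and~\ref{lem:informed} and by \eqref{eq:d}, the probability of a return is at most $1/100+T_02^{-d}\le1/50$.
\end{proof}

\section{Missing Proofs}

\subsection{Proofs for Parameter-Agnostic Upper Bounds}\label{app:upper}

We need two standard consequences of \eqref{eq:smooth}. Along a segment, Gr\"onwall's inequality bounds $\norm{\nabla F(x+v)-\nabla F(x)}$ by $(L_0+L_1\norm{\nabla F(x)})(e^{L_1\norm v}-1)/L_1$, read as a limit if $L_1=0$. This implies
\begin{align}
\norm{\nabla F(x+v)}&\le e^{L_1\norm v}\big(\norm{\nabla F(x)}+L_0\norm v\big),\label{eq:growth}\\
F(x+v)&\le F(x)+\langle\nabla F(x),v\rangle+\big(L_0+L_1\norm{\nabla F(x)}\big)\norm v^2\qquad\text{if }L_1\norm v\le1.\label{eq:quad}
\end{align}

We also need to count grid points. The unit ball has volume at most $(2\pi e/d)^{d/2}$. Placing a cube of side $\rho/\sqrt d$ around each grid point therefore gives
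\begin{equation}\label{eq:count}
\big|\{v\in(\rho/\sqrt d)\Z^d:\norm v\le k\rho\}\big|\le\big(5(k+1)\big)^d.
\end{equation}

\begin{lemma}[Descent Lemma]\label{lem:descent}
For $t_0\le t\le T$, let $x_{t+1}=x_t-\gamma_t\hat g_t$. Suppose that, given the past and $g_t$, the vector $\hat g_t$ has mean $\bar g_t\coloneqq\clip_{\tau_t}g_t$ and satisfies $\norm{\hat g_t-\bar g_t}\le\max\{\norm{\bar g_t},\eps\}$. Suppose also that
\begin{equation}\label{eq:cond}
\tau_t\ge2\eps\nu,\qquad24L\gamma_t\tau_t\le\eps,
\end{equation}
and that $F(x_{t_0})-\inf F\le D$ almost surely. Then
\[
\Prob\Big(\min_{t_0\le t\le T}\norm{\nabla F(x_t)}>\eps\Big)\le\frac{4D}{\eps^2\sum_{t=t_0}^T\gamma_t}.
\]
\end{lemma}

\begin{proof}
Condition on the past and drop the index $t$. Suppose that $\Gamma\coloneqq\norm{\nabla F(x)}>\eps$, and put $m\coloneqq\min\{\Gamma,\tau\}\ge\eps$. Note that \eqref{eq:cond} gives $\tau\ge\max\{\sigma^2/\eps,4\sigma\}$.

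If $\Gamma\le\tau/2$, then
\[
\norm{g-\bar g}\le\big(\norm{g-\nabla F(x)}-\tau/2\big)_+\le\frac{\norm{g-\nabla F(x)}^2}{2\tau},
\]
so $\norm{\E\bar g-\nabla F(x)}\le\eps/2\le m/2$. If $\Gamma>\tau/2$, then $\norm{\E\bar g-\clip_\tau\nabla F(x)}\le\sigma\le\tau/4\le m/2$, because projections are nonexpansive. In both cases, $\langle\nabla F(x),\E\hat g\rangle\ge\Gamma m/2$.

Next, $\norm{\hat g}\le2\max\{\norm{\bar g},\eps\}\le2\tau$, so \eqref{eq:quad} applies to the step. Since $\E\norm{\bar g}^2\le m^2+\sigma^2$, we have $\E\norm{\hat g}^2\le4(m^2+\sigma^2+\eps^2)\le6m\tau$. Using $L_0+L_1\Gamma\le L\Gamma/\eps$, we obtain
\[
\E F(x-\gamma\hat g)-F(x)\le-\frac{\gamma\Gamma m}2+\frac{6L\gamma\tau}{\eps}\,\gamma\Gamma m\le-\frac{\gamma\eps^2}4.
\]
Let $t^*\ge t_0$ be the first time with $\norm{\nabla F(x_{t^*})}\le\eps$. Summing over the steps before $t^*$ gives $\sum_{t=t_0}^T\frac{\gamma_t\eps^2}4\Prob(t^*>t)\le D$. The claim follows from $\Prob(t^*>t)\ge\Prob(t^*>T)$.
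\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
The state is the rounded direction, whose norm is at most $2$. By \eqref{eq:count}, it takes at most $15^d\le2^{4d}$ values. The step has the form in Lemma~\ref{lem:descent}, with $\norm{\hat g_t-\bar g_t}\le\norm{\bar g_t}$.

a) Condition \eqref{eq:cond} holds for all $t$. The failure probability after $T$ queries is therefore at most $192Q/T$.

b) Condition \eqref{eq:cond} holds from some time $t_0\le K^C$ on. Every step has length at most $2$, so $\norm{x_{t_0}-x_1}\le2t_0$. Let $\Gamma\coloneqq\norm{\nabla F(x_1)}$. Applying \eqref{eq:quad} with $v=-\nabla F(x_1)/(2K(1+\Gamma))$ gives $\Gamma^2\le4K^2(1+\Gamma)$, so $\Gamma\le6K^2$. By \eqref{eq:growth}, the gap at $x_{t_0}$ is at most
\[
D\coloneqq\Delta+2t_0e^{2L_1t_0}(6K^2+2L_0t_0)\le K^C\exp(L_1K^C).
\]
For $T\ge2t_0$ we have $\sum_{t=t_0}^T\gamma_t\ge\sqrt T/2$. By Lemma~\ref{lem:descent}, any $T\ge2t_0+(24D/\eps^2)^2$ suffices.
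\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:restart}]
The loop indices are functions of $t$, so the state is the pair $(Z,Z')$. Both vectors lie on the grid with $\rho=\tau/n$ and have norm at most $2n\tau=2n^2\rho$. A trial that is active at time $t$ has $n\le2t$. This is clear in the first round. In round $r\ge2$, it holds because $n\le2^r$ and the previous round contains a trial of length $2^{r-1}$. By \eqref{eq:count}, there are at most $(45t^2)^{2d}\le2^{(4\log t+11)d}$ states.

Every trial starts at $x_1$, and round $r$ makes at most $C2^r$ queries. Choose $(i,j)$ so that $\tau=2^i$ and $\gamma=2^j$ satisfy
\[
2\eps\nu\le\tau<4\eps\nu,\qquad\frac{\eps}{48L\tau}<\gamma\le\frac{\eps}{24L\tau}.
\]
Then $|i|,|j|\le C\log K$ and $\gamma\ge1/(192L\nu)$. Consider the first round in which this pair has $n\ge2304Q$. It ends within $CQ\log^4K$ queries. The rounding error in this trial is at most $\tau/n\le\eps$, since $Q\ge\nu$. So its $n$ query points are the first $n$ iterates of a recursion covered by Lemma~\ref{lem:descent}. The trial fails with probability at most $768Q/n\le1/3$.
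\end{proof}

\subsection{Proofs for Parameter-Agnostic Lower Bounds}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
Write $h(\Delta,K)\coloneqq h_A(1/5,(\Delta,K,K,1))$, which is nondecreasing in both arguments. Put $a\coloneqq2^{C_0b}$. For each $\Delta$ there are two possibilities.
\begin{enumerate}[label=\roman*)]
\item We have $h(\Delta,a\log^2T_0/\Delta)>T_0$ for every integer $T_0\ge2$. Taking $T_0=\lfloor2^{\sqrt{K\Delta/a}}\rfloor$ gives $h(\Delta,K)\ge2^{\sqrt{K\Delta/a}}$ whenever $K\Delta\ge a$.
\item The inequality in i) fails for some $T_0$. For each $T\ge T_0$, apply Theorem~\ref{thm:main} in a sufficiently large dimension. This gives $h(\Delta,aT_0^2\log T/\Delta)>T$. Hence $h(\Delta,K)\ge2^{K\Delta/(aT_0^2)}$ for all large $K$.
\end{enumerate}
With $\Delta=1$, either case gives the second bound of the corollary. If i) holds for every $\Delta$, then taking $\Delta=K$ gives the first bound. Otherwise ii) holds for some $\Delta^*$, and the first bound follows from $h(K,K)\ge h(\Delta^*,K)$ for $K\ge\Delta^*$.
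\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Fix $T\ge4$ and set
\[
\Delta\coloneqq1,\qquad d\coloneqq\lceil C_0\log T\rceil,\qquad X\coloneqq2^{C_0b(T)}\,d\log^2T,\qquad T_0\coloneqq\lceil X^p\rceil.
\]
We claim that $T\le X^{5p^2}$. This is clear if $T_0>T$. Otherwise, apply Theorem~\ref{thm:main} with $b=b(T)$. Since $K_0d\le X$, the hypothesis excludes the first alternative. The second gives
\[
T<(K_1d)^p\le(XT_0^2)^p\le X^{5p^2}.
\]
Taking logarithms yields $C_0b(T)\ge\log T/(5p^2)-C\log\log T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Let the oracle form $g=\nabla F(x)+\xi$ as before and return $\rnd_\rho(g)$, where $\rho$ is the least power of two with $\rho\ge\max\{1,\norm g\}$. This answer is unbiased. Given $g$, the rounding has variance at most $\rho^2/4\le1+\norm g^2$. The total variance is thus at most $3+\norm{\nabla F(x)}^2$.

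For the analysis, regard the rounding as part of the method and include its randomness in $\omega$. The oracle is then Gaussian again. The only step of the proof that uses the form \eqref{eq:method}, beyond the size of the state sets, is the count of lines in Lemma~\ref{lem:leap}.

To redo this count, condition on $\omega$ and the noise. On $G$, the norm $\norm{g}$ at time $t$ lies within $M$ of $\norm{\xi_t}$. So $\rho$ ranges over a fixed set of at most $\log(1+2M)+2\le2^d$ values. For each of them, the rounded vector takes at most $15^d$ values, by \eqref{eq:count}. The pair $(s_t,x_{t+1}-x_t)$ is a function of $s_{t-1}$ and this vector. It therefore ranges over a set of size at most $2^{(b+5)d}$ that does not depend on $\Theta$. Hence the proof goes through with $b+5$ in place of $b$, which only changes $C_0$. The corollaries follow as before.
\end{proof}

\end{document}
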